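Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A Newton-Type Method with a Uniform Radius of Quadratic Convergence for Degenerate Optimization Problems of Bounded Conditioning

The Kuhn–Tucker conditions of a problem with $m$ inequality constraints are replaced by an overdetermined smooth system, from which superfluous equations are deleted during the computation. An iteration of the resulting method inverts one matrix. Over the entire run, the deletions cost at most $m$ rank-one updates and $O(m)$ gradient steps for a modified Lagrange function. The parameters of the method and the constant in $O(m)$ are determined by a bound on the conditioning of the problem. For functions with Lipschitz second derivatives, local quadratic convergence is proved under the second-order sufficient condition alone. Suppose, further, that the assumptions of the 2-factor-method of Brezhneva, Evtushenko, and Tret'yakov [1] hold with fixed constants, with linear independence extended to nearly active constraints. Then the radius and the constant of quadratic convergence depend neither on the dimension nor on how small the nonzero multipliers and constraint values are.

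The closest known methods are of two kinds. Those of the first kind [1, 10, 11, 18] identify index sets, for example as in [3], and then take Newton-type steps. In [11, 18], this is done without a constraint qualification. These steps are cheap, but the guaranteed neighborhood of convergence shrinks when an inactive constraint is nearly active and, in [1, 10], also when a positive multiplier is nearly zero. The second kind is represented by stabilized sequential quadratic programming, which needs no identification and converges quadratically under the second-order sufficient condition ([5]; see also [19]). However, each of its iterations requires a stationary point of a quadratic program that may be nonconvex. We keep the assumptions of the latter method and the order of cost of the former ones, and we do not require the index sets to be identifiable at the starting point.

We study the problem

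$$\min f(x)\quad\text{subject to}\quad g(x)\le 0_m, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. Let $w=(x,v)$ and $\mathcal L(w)=f(x)+v^\top g(x)$. The Kuhn–Tucker points are the zeros of the residual

$$r(w)=\big\|\big(\nabla_x\mathcal L(w),\ \min\{v,-g(x)\}\big)\big\|.$$

All norms are Euclidean or the corresponding operator norms. Minima, maxima, and positive parts $(\cdot)_+$ are taken componentwise.

Fix a Kuhn–Tucker point $w^*=(x^*,v^*)$. Let $V^*$ be the set of all multipliers associated with $x^*$, and put

$$W^*=\{x^*\}\times V^*,\quad H=\nabla^2_{xx}\mathcal L(w^*),\quad J=g'(x^*),\quad I=\{j\mid g_j(x^*)=0\}.$$

The rows of $J$ with indices in $S$ form the matrix $J_S$. The usual second-order sufficient condition is

$$z^\top Hz>0\quad\text{if } z\ne0,\ J_Iz\le0,\ \text{and } J_jz=0 \text{ for all } j \text{ with } v_j^*>0. \tag{2}$$

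Theorem 2 of [1] assumes $C^3$ data, linear independence of the rows of $J_I$, and the stronger condition

$$z^\top Hz\ge\nu\|z\|^2\quad\text{if } J_Iz\le 0, \tag{3}$$

where $\nu>0$. Given the set of weakly active constraints, it yields quadratic convergence in some neighborhood of the solution, in the variables $(x,\lambda)$ with $v_j=\lambda_j^2/2$. The example at the end of this paper shows that this neighborhood can be arbitrarily small even when $H$ and $-J$ are identity matrices. Our aim is a neighborhood controlled by the following quantity alone.

**Definition 1.** *Let $M\ge1$. The point $w^*$ is called $M$-conditioned if the following conditions hold.*

(a) *On the ball $\|x-x^*\|\le1/M$, the norms of $g'$, $g''$, and $\nabla^2_{xx}\mathcal L(\cdot,v^*)$ are at most $M$, and the last two mappings are Lipschitz with constant $M$.*

(b) *With $I_*=\{j\mid v_j^*\ge1/M\}$, every $z\in\mathbb R^n$ satisfies*
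$$z^\top Hz+M\|J_{I_*}z\|^2+M\|(J_Iz)_+\|^2\ge\|z\|^2/M.$$

(c) *$\operatorname{dist}(v,V^*)\le Mr(x^*,v)$ whenever $\|v-v^*\|\le1/M$.*

(d) *The nonzero singular values of the matrices $J_S$, $S\subset I$, are at least $1/M$.*

Theorem 2 below shows that such an $M$ exists whenever (2) holds. In general, $M$ may depend on small multipliers through (b) and on small constraint values through (c). The same theorem gives conditions under which it does not. From now on, $C$ denotes positive constants that depend only on $M$.

The method has two ingredients. The first is a smooth system. For disjoint sets $P,N\subset\{1,\dots,m\}$, define

$$\Phi(w)=\big(\nabla_x\mathcal L(w);\ \ g_j(x),\ j\notin N;\ \ v_j,\ j\notin P\big). \tag{4}$$

The set $P$ will contain indices known to have a positive multiplier, and $N$ indices known to be inactive. An undecided index contributes both equations $g_j=0$ and $v_j=0$. Systems of this form were used in [10] with correctly identified sets. Here the system $\Phi=0$ is allowed to be inconsistent.

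The second ingredient is Rockafellar's modified Lagrange function [15]

$$\mathcal L_c(w)=f(x)+\frac1{2c}\big(\|(v+cg(x))_+\|^2-\|v\|^2\big),\qquad c=4M.$$

Put $b=\max\{g(x),-v/c\}$ and $\bar v=v+cb=(v+cg(x))_+$, and let

$$F(w)=(\nabla_x\mathcal L_c,\,-\nabla_v\mathcal L_c)=\big(\nabla_x\mathcal L(x,\bar v),\,-b\big).$$

We have $\|b\|\le\|\min\{v,-g(x)\}\|\le c\|b\|$. Hence, on the ball $\|w-w^*\|\le1/M$, condition (a) gives

$$C^{-1}r(w)\le\|F(w)\|\le Cr(w). \tag{5}$$

On this ball, $r$, $F$, $\Phi$, and $\Phi'$ have a common Lipschitz constant $\Lambda=\Lambda(M)$. Korpelevich's extragradient step [12] for $F$ is

$$E(w)=w-tF(w-tF(w)),\qquad t=1/(2\Lambda).$$

The method has positive parameters $\Gamma$, $\Theta$, $\beta$ and an integer parameter $T$. To *classify at* $u=(x,v)$ means to examine each $j\notin P\cup N$ as follows. If $v_j>\Theta r(u)$, add $j$ to $P$. Otherwise, if $-g_j(x)>\Theta r(u)$, add $j$ to $N$. The mapping $\Phi$ always corresponds to the current sets.

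Start with $P=N=\varnothing$ and classify at $w^0$. At iteration $k$, put $u=w^k$ and $\rho=r(w^k)$. If $\rho=0$, stop and regard the sequence as constant from then on. Otherwise, perform the following steps.

*Step 1.* With $A=\Phi'(w^k)$, compute

$$u^+=u-R\,\Phi(u),\qquad R=(A^\top A+\rho\,\mathrm{Id})^{-1}A^\top. \tag{6}$$

If $\|u^+-u\|\le\Gamma r(u)$, evaluate $r(u^+)$, and replace $u$ by $u^+$ if $r(u^+)\le r(u)/2$.

*Step 2.* If $r(u)\le\beta\rho^2$, set $w^{k+1}=u$ and end the iteration.

*Step 3.* For $i=1,2,\dots$, replace $u$ by the $T$-fold iterate $E^T(u)$ and classify at the new point. Stop at the first $i$ for which at least $i$ indices have been classified during this execution of Step 3. Return to Step 1.

The sets $P$ and $N$ are carried over to the next iteration. Classifying an index deletes one row of $A$, so the inverse in (6) is updated by the Sherman–Morrison formula. We count operations in exact real arithmetic, including comparisons and square roots.

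**Theorem 1.** *For every $M\ge1$, there are parameters $\Gamma,\Theta,\beta,T$ and constants $\varepsilon,\alpha,C>0$, depending only on $M$, with the following property. If $w^*$ is $M$-conditioned and $\|w^0-w^*\|\le\varepsilon$, then every iteration is finite, $w^k$ converges to a point $w^\infty=(x^*,v^\infty)\in W^*$, and*

$$\|w^{k+1}-w^\infty\|\le\alpha\|w^k-w^\infty\|^2,\qquad k=0,1,\dots. \tag{7}$$

*Let $q\le m$ be the number of indices $j$ with $0<v_j^\infty-g_j(x^*)\le2\Theta r(w^0)$. Step 3 is executed at most $q$ times in the entire run. The first $k\ge1$ iterations require at most $k$ evaluations of $\nabla^2_{xx}\mathcal L$, $k$ inversions of matrices of order $n+m$, $q$ rank-one updates, and $C(k+q)$ evaluations of $\nabla f$, $g$, and $g'$. Apart from these evaluations, they take*

$$O\big(k(n+m)^3\big)+C(k+q)(n+m)^2$$

*operations, where the constant in the first term is absolute.*

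The reason is that a Newton step can fail only when some undecided multipliers or constraint values are jointly comparable to the remaining residual, and a few gradient steps then reveal them. The principle of fixing indices from an approximate solution is due to Tardos [16], and it was extended to strictly convex quadratic programs in [6]. Identification by an auxiliary convergent process was combined with Newton-type steps in [2].

We need three lemmas, in which $w^*$ is $M$-conditioned. Error bounds like that in Lemma 1 go back to [7]. Lemma 2 follows the arguments of [12, 17], and the splitting of singular values in Lemma 3 follows [4]. Proofs are included because all constants must depend on $M$ only.

**Lemma 1.** *There is $\varepsilon_1=\varepsilon_1(M)>0$ such that, for all $w$ and all $\hat w\in W^*$ within distance $\varepsilon_1$ of $w^*$,*

$$\langle F(w),w-\hat w\rangle\ge\frac{\|x-x^*\|^2}{2M},\qquad \operatorname{dist}(w,W^*)\le Cr(w). \tag{8}$$

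**Proof.** Write $\hat w=(x^*,\hat v)$, $e=x-x^*$, and $y=g(x)-b$. Then $y\le0$, $\bar v\ge0$, and $\bar v^\top y=0$. Since $v^*=(v^*+cg(x^*))_+$, we have $\|\bar v-v^*\|\le C\varepsilon_1$. For small $\varepsilon_1$, it follows that $\bar v_j>0$ and $y_j=0$ for $j\in I_*$. By Taylor's formula,

$$\|Je-(y+b-g(x^*))\|\le C\|e\|^2.$$

Thus $\|J_{I_*}e\|$ and $\|(J_Ie)_+\|$ are at most $\|b\|+C\|e\|^2$, and (b) gives

$$e^\top He\ge\|e\|^2/M-4M\|b\|^2-C\|e\|^4.$$

Since $J^\top\hat v=J^\top v^*$, the vector $\nabla_x\mathcal L(x,\bar v)$ differs from $He+J^\top(\bar v-\hat v)$ by at most $C\varepsilon_1\|e\|$. Moreover,

$$(\bar v-\hat v)^\top(y-g(x^*))=-\bar v^\top g(x^*)-\hat v^\top y\ge0.$$

For small $\varepsilon_1$, these relations imply

$$e^\top\nabla_x\mathcal L(x,\bar v)\ge\frac{\|e\|^2}{2M}-4M\|b\|^2+(\bar v-\hat v)^\top b=\frac{\|e\|^2}{2M}+(v-\hat v)^\top b.$$

This is the first inequality in (8).

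Now let $\hat w$ be the projection of $w$ onto the closed convex set $W^*$, and let $\delta=\|w-\hat w\|$. Then $\|\hat w-w^*\|\le\|w-w^*\|$, so the first inequality and (5) give $\|e\|^2\le Cr(w)\delta$. By (c),

$$\delta\le\|e\|+Mr(x^*,v)\le Mr(w)+C\|e\|\le Mr(w)+C\sqrt{r(w)\delta}.$$

Hence $\delta\le Cr(w)$. ■

**Lemma 2.** *There are $\kappa\ge1$ and $\vartheta\in(0,1)$, depending only on $M$, such that, for $\|w-w^*\|\le\varepsilon_1/2$, the points $E^i(w)$ converge to some $\pi(w)\in W^*$ and*

$$\|E^i(w)-w\|\le\kappa r(w),\qquad r(E^i(w))\le\kappa\vartheta^ir(w),\qquad i\ge0.$$

*In particular, $\|\pi(w)-w\|\le\kappa r(w)$.*

**Proof.** The point $\tilde w=w-tF(w)$ lies within $\varepsilon_1$ of $w^*$. For $\hat w$ as in Lemma 1,

$$\begin{aligned}\|E(w)-\hat w\|^2&=\|w-\hat w\|^2-2t\langle F(\tilde w),\tilde w-\hat w\rangle+t^2\|F(\tilde w)-F(w)\|^2-t^2\|F(w)\|^2\\&\le\|w-\hat w\|^2-\tfrac34t^2\|F(w)\|^2.\end{aligned}$$

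Taking $\hat w=w^*$ shows that the iterates stay in the ball of radius $\varepsilon_1/2$. Taking for $\hat w$ the projection of $E^i(w)$ and using (5) and (8), we find that $\delta_i=\operatorname{dist}(E^i(w),W^*)$ satisfies $\delta_{i+1}\le\vartheta\delta_i$. The distance to this projection does not increase afterwards, so $\|E^l(w)-E^i(w)\|\le2\delta_i$ for $l\ge i$. All the assertions now follow from $\delta_0\le Cr(w)$ and $r(E^i(w))\le\Lambda\delta_i$. ■

**Lemma 3.** *There is $\varepsilon_2=\varepsilon_2(M)\in(0,\varepsilon_1/2]$ with the following property. Let $P\subset I$, $N\cap I=\varnothing$, $\|w-w^*\|\le\varepsilon_2$, $\rho=r(w)>0$, and $A=\Phi'(w)$. Then the matrix $R$ in* (6) *satisfies*

$$\|R\|\le C,\qquad\|A-ARA\|\le C\rho,\qquad\|\mathrm{Id}-AR\|\le1.$$

**Proof.** Let $\hat w$ be the projection of $w$ onto $W^*$, and put $\hat A=\Phi'(\hat w)$ and $\hat H=\nabla_{xx}^2\mathcal L(\hat w)$. For small $\varepsilon_2$, we have $\|\hat H-H\|\le1/(2M)$.

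Take $h=(z,p)$ and set $\eta=\|\hat Ah\|$. The vectors $\hat Hz+J^\top p$, $J_Iz$, and $(p_j)_{j\notin P}$ have norms at most $\eta$. Since $P\subset I$, this gives $|p^\top Jz|\le C\eta\|h\|$, and therefore $z^\top\hat Hz\le C\eta\|h\|$. By (b),

$$\|z\|^2\le C(\eta\|h\|+\eta^2).$$

Thus $\ker\hat A$ consists of the vectors $(0,p)$ with $p$ supported in $P$ and $J_P^\top p_P=0$. If $h$ is orthogonal to this kernel, then (d) yields

$$\|p_P\|\le M\|J_P^\top p_P\|\le C(\eta+\|z\|).$$

Consequently, $\|h\|^2\le C(\eta\|h\|+\eta^2)$, whence $\|h\|\le C\eta$. The nonzero singular values of $\hat A$ are therefore at least $1/C$.

By (8), $\|A-\hat A\|\le C\rho$. For small $\varepsilon_2$, each singular value $s$ of $A$ thus satisfies either $s\ge1/C$ or $s\le C\rho$. In both cases, $s/(s^2+\rho)\le C$. The singular values of $R$ and $A-ARA$ are $s/(s^2+\rho)$ and $\rho s/(s^2+\rho)$, respectively. Finally, $AR$ is symmetric with spectrum in $[0,1]$. ■

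**Proof of Theorem 1.** We first choose the parameters. Suppose that Lemma 3 applies at $w^k$. Then there is $C_1=C_1(M)\ge1$ such that, for $u$ and $\hat w$ within $\varepsilon_2$ of $w^*$,

$$\|u^+-u\|\le C_1\big(\|\Phi(\hat w)\|+\|u-\hat w\|\big). \tag{9}$$

Put $\Gamma=C_1(\kappa+1)$ and $\Theta=2M\Gamma$.

Suppose that $u$, $u^+$, and $\hat w$ lie in the same ball and within $2\Gamma\rho$ of $w^k$. Up to errors of norm at most $C\rho^2$, we then have $\Phi(u^+)=(\mathrm{Id}-AR)\Phi(u)$ and $\Phi(u)=\Phi(\hat w)+A(u-\hat w)$. By Lemma 3,

$$\|\Phi(u^+)\|\le\|\Phi(\hat w)\|+C_2\rho^2,\qquad C_2=C_2(M). \tag{10}$$

Put $\beta=4C_2$, and choose $T$ and $\varepsilon$ so that

$$\kappa\vartheta^T\le\frac1{9(\Theta+M\kappa)},\qquad(1+2\Gamma\Lambda)\varepsilon\le\varepsilon_2,\qquad\beta\Lambda\varepsilon\le\frac12. \tag{11}$$

Next, we locate the points generated by the method. Every replacement of the current point $u$, in Step 1 or Step 3, moves it by at most $\Gamma r(u)$ and at least halves its residual. Let $B(u)$ be the closed ball of radius $2\Gamma r(u)$ about $u$. Summing a geometric series shows that $B(u)$ contains every subsequent current point, the images of these points and of $u$ under $\pi$, and every subsequent trial point that passes the length test in Step 1. By (11), $B(w^0)$ lies within $\varepsilon_2$ of $w^*$. Hence, by induction, Lemma 2 applies at every current point.

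If $j$ is added to $P$ at $u$, then $v_j>0$ throughout $B(u)$. If it is added to $N$, then $g_j<0$ throughout $B(u)$. Since $\pi(u)\in B(u)\cap W^*$, we always have $P\subset I$ and $N\cap I=\varnothing$, so Lemma 3 applies as well. These signs also hold at each trial point that passes the length test. At such a point, $|\min\{v_j,-g_j\}|$ is at most $|g_j|$ for $j\in P$, at most $|v_j|$ for $j\in N$, and at most $\max\{|g_j|,|v_j|\}$ for the other indices. Therefore,

$$r(u^+)\le\|\Phi(u^+)\|. \tag{12}$$

Now suppose that Step 3 is entered at a point $u^\circ$, so that $r^\circ=r(u^\circ)>\beta\rho^2$. Let $u$ be the current point just before the preceding Step 1, and put $\hat w=(x^*,\hat v)=\pi(u^\circ)$. We claim that

$$\|\Phi(\hat w)\|\ge r^\circ/4. \tag{13}$$

If the length test failed, then $u^\circ=u$, and (9) gives $\Gamma r^\circ<C_1(\|\Phi(\hat w)\|+\kappa r^\circ)$. Hence $\|\Phi(\hat w)\|>r^\circ$. If the length test was passed, then $r(u^+)\ge r^\circ/2$, whether or not $u^+$ was accepted. The points $u$, $u^+$, and $\hat w$ belong to $B(w^k)$, so (10) and (12) give $r^\circ/2\le\|\Phi(\hat w)\|+r^\circ/4$. This proves (13).

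Only undecided indices contribute to $\Phi(\hat w)$. By complementarity,

$$\|\Phi(\hat w)\|^2=\sum_{j\notin P\cup N}\gamma_j^2,\qquad\gamma_j=\max\{\hat v_j,-g_j(x^*)\}.$$

Arrange these $\gamma_j$ in nonincreasing order. Since $\sum_{i\ge1}4^{-i}<1$, it follows from (13) that, for some $i\ge1$, the first $i$ of them are at least $2^{-i}r^\circ/4$.

If Step 3 has not ended earlier, its $i$th pass produces a point $u_i$ with $\pi(u_i)=\hat w$. Lemma 2 and (11) give

$$\|u_i-\hat w\|\le\kappa r(u_i),\qquad(\Theta+M\kappa)\,r(u_i)\le9^{-i}r^\circ<2^{-i}r^\circ/4.$$

For each of the $i$ indices in question, either $v_j$ or $-g_j$ therefore exceeds $\Theta r(u_i)$ at $u_i$. All of them have then been classified, and Step 3 ends.

Thus, each execution of Step 3 is finite, classifies at least one index, and makes no more passes than it classifies indices. No index is classified twice, so every iteration is finite. Step 2 gives $r(w^{k+1})\le\beta r(w^k)^2\le r(w^k)/2$. The sequence therefore converges to a point $w^\infty$ that lies in all the balls $B(u)$ and, by (8), in $W^*$. Moreover,

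$$\|w^{k+1}-w^\infty\|\le2\Gamma r(w^{k+1})\le2\Gamma\beta\Lambda^2\|w^k-w^\infty\|^2,$$

which is (7).

Finally, let $j$ be classified in Step 3. The sign property gives $v_j^\infty-g_j(x^*)>0$. Since $j$ was not classified at $w^0$ and $w^\infty\in B(w^0)$, both $v_j^\infty$ and $-g_j(x^*)$ are at most $2\Theta r(w^0)$, and one of them is zero. Hence there are at most $q$ such indices. In the whole run, $E$ is applied at most $Tq$ times, and at most $q$ rows are deleted after the initial classification. The first $k$ iterations execute Step 1 at most $k+q$ times. Forming and inverting the matrix in (6) takes $O((n+m)^3)$ operations once per iteration. Each update, trial step, classification, or application of $E$ takes $O((n+m)^2)$ operations. ■

We now express the assumption of Theorem 1 in the usual terms for problem (1).

**Theorem 2.** *Let $f$ and $g$ have locally Lipschitz second derivatives, and let the Kuhn–Tucker point $w^*$ satisfy* (2). *Then $w^*$ is $M$-conditioned for all sufficiently large $M$. Thus, Theorem 1 applies without strict complementarity or any constraint qualification.*

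*Suppose, in addition, that* (a) *holds with a constant $M_0$, that* (3) *holds, and that, for some $\sigma>0$,*

$$\|J_S^\top p\|\ge\sigma\|p\|\quad\text{for all }p,\qquad S=\{j\mid g_j(x^*)\ge-\sigma\}. \tag{14}$$

*Then $w^\infty=w^*$, and $M$ can be chosen to depend only on $M_0$, $\nu$, and $\sigma$. The same is therefore true of all parameters and constants in Theorem 1.*

Under the assumptions of [1], condition (14) holds for some $\sigma$. For the constraints $x\ge0$, it holds with $\sigma=1$.

**Proof.** Conditions (a) and (d) clearly hold for large $M$. Suppose that (b) fails for unit vectors $z_M$ along a sequence $M\to\infty$. Any limit point $z$ of these vectors satisfies the restrictions in (2) and $z^\top Hz\le0$, which is impossible.

For $v$ near $v^*$, the number $r(x^*,v)$ is the norm of the violation of the linear system

$$J^\top(v-v^*)=0,\qquad v_j\ge0\ \ (j\in I),\qquad v_j=0\ \ (j\notin I),$$

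which defines $V^*$. By Hoffman's lemma [9], the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of its violation. This gives (c).

Assume now (3) and (14). Then $V^*=\{v^*\}$, and the singular values in (d) are at least $\sigma$. Given $z$, choose $z'$ with $J_Iz'=(J_Iz)_+$ and $\|z'\|\le\|(J_Iz)_+\|/\sigma$. Applying (3) to $z-z'$ and using Young's inequality, we obtain

$$z^\top Hz\ge\frac\nu4\|z\|^2-\Big(\frac\nu2+M_0+\frac{2M_0^2}\nu\Big)\frac{\|(J_Iz)_+\|^2}{\sigma^2}. \tag{15}$$

This proves (b), even without the term containing $I_*$.

If $\|v-v^*\|\le\sigma$ and $j\notin S$, then $\min\{v_j,-g_j(x^*)\}=v_j-v_j^*$. The part of $v-v^*$ outside $S$ thus has norm at most $r(x^*,v)$. By (14), $\sigma\|(v-v^*)_S\|\le(1+M_0)r(x^*,v)$, and (c) follows. ■

For quadratic programs, which need not be convex, the method has a version that is global and finite.

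**Corollary.** *Let $f$ be quadratic and $g$ affine, with $\|H\|,\|J\|\le M_0$ and $\|J^\top p\|\ge\sigma\|p\|$ for all $p$, where $\sigma>0$. Let* (3) *hold at $w^*$. Replace $\rho$ by zero in Steps 1 and 2. Then, from any starting point, one iteration finds $w^*$ exactly in at most $C(n+m)^3$ operations, where $C$ depends only on $M_0$, $\nu$, and $\sigma$.*

**Proof.** All Taylor remainders vanish, the Lipschitz bounds are global, and (c) holds for every $v$. In view of (15), the proof of Lemma 1 does not need $\bar v$ to be close to $v^*$. Lemmas 1 and 2 therefore hold on the whole space. The proof of Lemma 3 shows that $A$ is injective, $\|R\|\le C$, and $ARA=A$. Hence (10) holds without its last term. The proof of Theorem 1 then shows that $r(u)=0$ is reached after at most $m$ passes in Step 3 and $m+1$ trial steps. ■

In particular, the corollary covers the indefinite example in [1].

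It is natural to ask whether $O(m)$ auxiliary steps are really needed. We answer this question, up to a logarithmic factor, for procedures of active-set type applied to the problems

$$\min\ \tfrac12x^\top Qx-p^\top x\quad\text{subject to}\quad x\ge0_m, \tag{16}$$

where $Q$ is fixed and $p$ is the input. Such a procedure is deterministic and works in rounds. In each round, it learns the signs of finitely many polynomials in $p$ whose degrees sum to at most $D$. The polynomials may depend on the signs found earlier. The output is an affine function of $p$ selected by all the signs. Thus, any linear system may be solved, provided that its matrix is determined by the signs and its right-hand side is affine in $p$.

The proof below uses the parametric counting idea of [14] and an exponentially long solution path, as in [13]. Here the path must be constructed with a well-conditioned Hessian.

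**Theorem 3.** *For every $m$, there is a symmetric matrix $Q$ with spectrum in $[1/2,2]$ such that the following holds for every $\delta>0$. If a procedure of the above type with $k$ rounds finds the solution of* (16) *to within $32^{-m}\delta/10$ for all $\|p\|\le\delta$, then*

$$k\ge\frac{m-\log_2(m+1)}{\log_2(2D+1)}.$$

**Proof.** Put $\eta=1/32$ and $x_j=\eta^jz_j$. For $\tau\in[-1,1]$, define

$$\ell_0=\tau,\qquad\ell_j=8z_j-4\ell_{j-1}-2,\qquad f_\tau=\frac12\sum_{j=1}^m\eta^{2j}(z_j-\ell_{j-1})^2.$$

Then $f_\tau=\frac12\|Kx-a(\tau)\|^2$, where $a$ is affine and $K$ is unit lower triangular with $|K_{ji}|=2\cdot8^{i-j}$ for $i<j$. Thus $\|K-\mathrm{Id}\|\le2/7$, and $Q=K^\top K$ has the required spectrum. Since $|a_j(\tau)|\le\eta^j6^{j-1}$, the vector $p(\tau)=K^\top a(\tau)$ has norm at most 1. Also,

$$\eta^{-2j}\frac{\partial f_\tau}{\partial z_j}=z_j-\ell_{j-1}-\xi_j,\qquad\xi_j=\sum_{i>j}8(-4)^{i-1-j}\eta^{2(i-j)}(z_i-\ell_{i-1}). \tag{17}$$

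Fix $s\in\{-1,1\}^m$. Given $\zeta\in[-0.01,0.01]^m$, set $\ell_m=0$ and define, for $j=m,\dots,1$,

$$y_j=s_j\Big(\frac{\ell_j+2}4-\zeta_j\Big),\qquad z_j=(y_j)_+,\qquad\ell_{j-1}=y_j-\zeta_j.$$

By induction, $0.24\le s_jy_j\le0.76$, $|\ell_{j-1}|\le1$, and $|z_j-\ell_{j-1}|\le1$. These numbers satisfy the original recurrence with $\tau=\ell_0$, because $8z_j-4y_j=4|y_j|$.

Formula (17) gives $|\xi_j|\le8\eta^2/(1-4\eta^2)<0.01$. By Brouwer's theorem, the continuous mapping $\zeta\mapsto\xi$ has a fixed point. At this point, the scaled derivative in (17) equals $(-y_j)_+$, which is nonnegative and complementary to $z_j$. Hence $z$ minimizes $f_\tau$ on the nonnegative orthant. By homogeneity, the solution of (16) with input $\delta p(\tau)$ has $x_j=0$ if $s_j=-1$ and $x_j\ge0.24\,\delta\eta^j$ if $s_j=1$.

Run the procedure on the inputs $\delta p(\tau)$, $\tau\in[-1,1]$. Each round divides an interval of values of $\tau$ into at most $2D+1$ intervals or points on which the signs are constant. On each of the final pieces, the output $\tilde x$ is affine in $\tau$. The $m$ tests $\tilde x_j>0.12\,\delta\eta^j$ therefore have at most $m+1$ joint outcomes on that piece. At the value of $\tau$ constructed above, these tests recover $s$. Since $s$ was arbitrary, $(m+1)(2D+1)^k\ge2^m$. ■

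For this $Q$, problems (16) are $M$-conditioned with an absolute constant $M$. The method of the corollary, started at zero, is a procedure of the above type with $D=O(m)$ and $O(m)$ rounds. Indeed, once the signs entering the minima and positive parts are known, its points are affine in $p$, and its remaining tests reduce to linear and quadratic ones. Its number of rounds is thus optimal in this model up to a factor $O(\log m)$.

For a small fixed $\delta$, estimate (7) gives the accuracy required in Theorem 3 after $O(\log m)$ iterations. Consequently, no procedure of this type with $D$ polynomial in $m$ and a bounded number of rounds per iteration can satisfy (7) with $\varepsilon$ and $\alpha$ depending only on $M$. This applies, for instance, to the primal-dual active set method [8]. The 2-factor-method lies outside this model, but its lack of uniformity can be seen directly.

**Example.** For $\tau>0$, take the problem

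$$\min\ \tfrac12x_1^2+\tfrac12(x_2+\tau)^2\quad\text{subject to}\quad x_1\ge0,\ x_2\ge0.$$

Here $x^*=(0,0)$ and $v^*=(0,\tau)$, and only the first constraint is weakly active. The 2-factor-method of [1] is Newton's method for the system

$$x_1-\tfrac12\lambda_1^2-\lambda_1=0,\qquad(\lambda_1+1)x_1=0,\qquad x_2+\tau-\tfrac12\lambda_2^2=0,\qquad\lambda_2x_2=0.$$

Start it at $x_1=\lambda_1=\lambda_2=0$ with any $x_2\ne0$. One step leads to the infeasible point $x=(0,-\tau)$ with $\lambda=0$, where the method remains. Its radius of convergence is therefore at most $\sqrt{2\tau}$, which tends to zero with $\tau$.

For every $\tau$, Theorem 2 applies with $M_0=\nu=\sigma=1$, so the radius $\varepsilon$ and the constant $\alpha$ in (7) do not depend on $\tau$. The version in the corollary solves the problem exactly from any starting point. ■
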